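# The Regret–Unfairness Frontier of Doubly Fair Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In doubly fair pricing, a seller learns to price for two groups while equalizing both their expected proposed prices and their expected accepted prices. For $d$ prices and $T$ rounds, Xu, Qiao and Wang (2023) bounded the regret and the substantive unfairness by $O(d^{3/2}\sqrt T\log(d\log T))$ and left the optimal dependence on $d$ open. We reduce both bounds to $O(\sqrt{dT})$, with no logarithm of $d$ or $T$ and no procedural unfairness. More generally, for any budget $\sqrt{dT}\le B\le T$, our polynomial-time algorithm has regret $O(B)$ and substantive unfairness $O(\sqrt T+dT/B)$. A new lower bound shows that this tradeoff is optimal up to constants. It covers the regret-optimal end when $d\lesssim T^{1/3}$, and the whole curve when $d\lesssim T^{1/8}$. For continuous prices we obtain the optimal $O(T^{2/3})$ regret with $O(T^{2/3})$ unfairness.

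## 1 Introduction

Learning a posted price from purchase decisions is a classical bandit problem (Kleinberg and Leighton, 2003). With two groups of customers, it takes the following form.

> **Two-group pricing.** In round $t=1,\dots,T$:
> 1. The seller chooses one price distribution for each group.
> 2. A customer arrives, with a visible group and a hidden valuation.
> 3. A price is drawn from that group's distribution.
> 4. The customer buys if the valuation is at least the price. Only this decision is revealed.

Xu, Qiao and Wang (2023), henceforth XQW, impose two requirements. *Procedural fairness* asks that the groups be offered the same price on average. *Substantive fairness* asks that buyers in the two groups pay the same price on average. The second requirement depends on the unknown demand, so a learner incurs both regret and unfairness. We ask which pairs of these two costs are possible.

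One obstacle is that there is no fixed exchange rate between them.

**Example 1.** Take two groups of equal size, $0<\eta\le1/8$ and $p=1-\eta$.

| Acceptance rate | price $p$ | price $\frac{1+p}2$ | price $1$ |
|---|---|---|---|
| Group 1 | $\frac p2$ | $\frac{p(1+2p)}{2(2+p)}$ | $\frac{p^2}2$ |
| Group 2 | $\frac12$ | $\frac p2$ | $\frac p2$ |

Charging everyone $1$ is an optimal doubly fair policy (Lemma 12). Now offer Group 1 the middle price, and offer Group 2 the two outer prices with equal probability. This is procedurally fair, and the accepted prices differ by only $\frac{\eta^2}{2(1+p)}$. Yet the revenue rises by $\frac{p\eta}{8(2+p)}$.

XQW's algorithm takes as input a constant $L$ that bounds the revenue gained per unit of unfairness, and its regret bound grows with $L$. In Example 1, $L$ must be of order $1/\eta$, although there are three prices and every acceptance rate exceeds $3/8$. Our guarantees involve no such constant.

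**Summary of Results.** The table treats the confidence level, the group proportions and the least acceptance rate as constants. Procedural unfairness is zero throughout.

| | Regret | Substantive unfairness |
|---|---|---|
| XQW | $O(d^{3/2}\sqrt T\log(d\log T))$ | $O(d^{3/2}\sqrt T\log(d\log T))$ |
| Theorem 4, $B=\sqrt{dT}$ | $O(\sqrt{dT})$ | $O(\sqrt{dT})$ |
| Theorem 4, $B=d\sqrt T$ | $O(d\sqrt T)$ | $O(\sqrt T)$ |
| Theorem 4, general $B$ | $O(B)$ | $O(\sqrt T+dT/B)$ |
| Theorem 8, $\sqrt{dT}\le B\lesssim d^{1/5}T^{3/5}$ | if at most $B$ | then $\Omega(\sqrt T+dT/B)$ |
| Theorem 6, continuous prices | $O(T^{2/3})$ | $O(T^{2/3})$ |

**Technical Novelty.** We show that the exchange rate between revenue and unfairness is at most the reciprocal of a policy's average *discount* from the top price (Lemma 5). The discount is known to the seller, and it also controls how much unfairness an estimation error can cause. Our algorithm therefore measures exploration by the total discount offered. For the lower bound, we extend Example 1 so that a small change in demand at a rarely offered price changes the optimal revenue by the same order.

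## 2 Related Works

**Dynamic Pricing.** Without fairness constraints, the optimal regret is of order $\sqrt{dT}$ for $d\le T^{1/3}$ prices and $T^{2/3}$ for a continuum. The lower-bound technique is due to Auer et al. (2002) and Kleinberg and Leighton (2003).

**Fairness in Pricing.** Cohen, Elmachtoub and Lei (2022) compare fairness notions under known demand. Chen et al. (2026), Chen, Simchi-Levi and Wang (2023), and Liu and Sun (2025) learn prices under other fairness constraints.

The closest work is XQW, and we know of no later improvement of its bounds. Besides the upper bound above, it proves an $\Omega(\sqrt{dT})$ regret bound, and an $\Omega(\sqrt T)$ unfairness bound for algorithms with $O(\sqrt T)$ regret. It also sketches a $T^{4/5}$ rate for continuous prices. We use its model, its introductory example, and its observation that the constraints become linear once the common accepted price is fixed.

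**Bandits with Unknown Constraints.** Optimism about both rewards and constraints appears in Agrawal and Devanur (2014), Efroni, Mannor and Pirotta (2020), and Gangrade, Chen and Saligrama (2024). The last paper also proves an $\Omega(\sqrt T)$ bound on the larger of regret and violation. Our subroutine follows this approach, whose standard analysis would leave a factor $\sqrt{\log T}$. We remove that factor by adapting the confidence widths and analysis of MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Chapter 9) to a sparse optimal policy. Our selection of random past rounds is a weighted form of the usual online-to-batch conversion.

## 3 Problem Setup

**Problem Description.** Prices belong to a known set $V\subset(0,1]$ of size $d$, with maximum $\bar v$. Customers are independent. Each belongs to group $g\in\{1,2\}$ with known probability $q_g>0$, and then accepts price $v$ with probability $F_g(v)$. The functions $F_g$ are unknown and non-increasing. Let $q_{\min}=\min\{q_1,q_2\}$.

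**Key Quantities.** For a price distribution $\rho$, define
$$m(\rho)=\mathbb E_\rho[v],\quad a_g(\rho)=\mathbb E_\rho[F_g(v)],\quad r_g(\rho)=\mathbb E_\rho[vF_g(v)],\quad s_g(\rho)=\frac{r_g(\rho)}{a_g(\rho)}.$$
These are the mean proposed price, the acceptance rate, the revenue and the mean accepted price. A policy is a pair $\pi=(\pi^1,\pi^2)$, and $a_g,r_g,s_g$ are evaluated at $\pi^g$ unless stated otherwise.

**Definition 2 (Fairness).** The set $\Pi$ of procedurally fair policies consists of those with $m(\pi^1)=m(\pi^2)$. We write $m(\pi)$ for this common mean and call $z(\pi)=\bar v-m(\pi)$ the *discount*. The substantive unfairness is $S(\pi)=|s_1-s_2|$. A policy in $\Pi$ with $S(\pi)=0$ is *doubly fair*.

**Definition 3 (Regret and Cumulative Unfairness).** Let $R(\pi)=q_1r_1+q_2r_2$. Let $R^*(W)$ be the largest revenue of a doubly fair policy supported on $W\subseteq V$, and let $R^*=R^*(V)$. For policies $\pi_1,\dots,\pi_T$, set
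$$\mathrm{Reg}_T=\sum_t\big(R^*-R(\pi_t)\big),\qquad S_T=\sum_tS(\pi_t).$$

**Goal of Algorithm Design.** We require $\pi_t\in\Pi$ in every round. Subject to a regret budget, we want $S_T$ to be as small as possible.

**Technical Assumptions.** We retain one assumption of XQW.

**Assumption 1.** There is $f>0$, unknown to the seller, with $F_g(\bar v)\ge f$ for $g=1,2$.

Every $\pi\in\Pi$ satisfies
$$\bar v-z(\pi)/f\le s_g\le m(\pi).\tag{1}$$
The left inequality holds because $\bar v-s_g=\mathbb E[(\bar v-v)F_g(v)]/a_g$. The right one holds because $v$ and $F_g(v)$ have non-positive covariance.

## 4 Algorithm

Fix a failure probability $\epsilon\in(0,1)$ and put $\ell=\ln(50/\epsilon)>3$. Our algorithm, Discount-Budgeted Pricing (DBP), makes at most two calls to a subroutine OLP defined in Section 4.1.

> **Algorithm 1: DBP**, with regret budget $B\in[\sqrt{dT},T]$.
> 1. Set $M=dT^2/B^2$, so that $d\le M\le T$.
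> 2. Run $\mathrm{OLP}(V,M,1/T)$ through the first round $\tau$ with $\sum_{t\le\tau}z(\pi_t)\ge M$. If the horizon ends first, set $\tau=T$ and stop.
> 3. Draw $\lceil\ell\rceil$ rounds from $\{1,\dots,\tau\}$ independently, with probabilities proportional to $z(\pi_t)$. Let $W$ consist of $\bar v$ and all prices in the supports of the drawn policies.
> 4. Run a fresh copy of $\mathrm{OLP}(W,T,1/T)$ for the remaining rounds.

### 4.1 Algorithm Components

The subroutine $\mathrm{OLP}(W,M,\gamma)$ takes a set $W$ of $k$ prices, a scale $M\in[1,T]$ and a tolerance $\gamma\ge1/T$.

**Confidence Intervals.** Define
$$N_g=\frac{q_gM}{k},\qquad\Delta_g=\sqrt{\ell/N_g},\qquad w_g(n)=\Delta_g\max\{1,(N_g/n)^{3/4}\}.$$
Suppose $v$ has been offered to group $g$ exactly $n\ge1$ times, with empirical acceptance rate $\hat F$. Set
$$[F_g^-(v),F_g^+(v)]=[\hat F-w_g(n),\hat F+w_g(n)]\cap[0,1].$$
For $n=0$, use $[0,1]$.

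**Optimistic Linear Programs.** For each $c\in\mathcal C=\{0,\frac1T,\dots,1\}$, consider the following program in variables $x_g(v,\omega)\ge0$, where $v\in W$ and $\omega\in\{-,+\}$:
$$\begin{aligned}
\max\quad&\sum_gq_g\sum_{v,\omega}vF_g^\omega(v)\,x_g(v,\omega)\\
\text{s.t.}\quad&\sum_{v,\omega}x_1(v,\omega)=\sum_{v,\omega}x_2(v,\omega)=1,\qquad\sum_{v,\omega}v\,x_1(v,\omega)=\sum_{v,\omega}v\,x_2(v,\omega),\\
&\Big|\sum_{v,\omega}(v-c)F_g^\omega(v)\,x_g(v,\omega)\Big|\le\gamma\qquad(g=1,2).
\end{aligned}\tag{2}$$
In each round, OLP takes the $c$ with the largest optimal value and an optimal vertex $x$ for that $c$. It plays $\pi^g(v)=x_g(v,-)+x_g(v,+)$, which lies in $\Pi$. At least one program is feasible, since a common fixed price is feasible for the nearest $c$.

**Discount Budget.** A vertex of (2) has at most five nonzero coordinates, because there are three equalities and at most two tight tolerance constraints. Once the discount budget $M$ is spent, Step 3 therefore keeps at most $5\lceil\ell\rceil+1\le7\ell$ prices. From then on, the unfairness bound does not depend on $d$.

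### 4.2 Computational Cost

A round consists of $T+1$ linear programs, each with at most $4d$ non-negative variables and seven constraints. The total number of arithmetic operations is polynomial in $d$, $T$ and $\ell$.

## 5 Regret and Unfairness Analysis

We give the upper bounds first and the lower bounds afterwards. Complete proofs are in Appendix A.

### 5.1 Regret and Unfairness Upper Bounds

**Theorem 4 (Regret and Unfairness).** *Let $\kappa=1/(f^2\sqrt{q_{\min}})$ and $\sqrt{dT}\le B\le T$. DBP is procedurally fair in every round. With probability at least $1-\epsilon$,*
$$\mathrm{Reg}_T\le514\,\kappa\sqrt\ell\,B,\qquad S_T\le116\,\kappa\sqrt\ell\,\frac{dT}B+122\,\kappa\,\ell\sqrt T.$$
*For $B=\sqrt{dT}$, these bounds sharpen to*
$$\mathrm{Reg}_T\le32\sqrt{dT\ell},\qquad S_T\le\frac{46\sqrt{dT\ell}}{f\sqrt{q_{\min}}}.$$

The main structural tool is the next lemma. It replaces the Small Relaxation Gain lemma of XQW and its constant $L$.

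**Lemma 5 (Repair).** *If $\pi\in\Pi$ is supported on $W\subseteq V$ and $\bar v\in W$, then*
$$z(\pi)\big(R(\pi)-R^*(W)\big)\le S(\pi).$$

*Proof sketch of Theorem 4.* Optimism requires valid intervals only at the five group–price pairs used by a benchmark policy. All other errors are bounded in total, which avoids a union bound over prices. Step 2 accumulates $O(\sqrt{dM})$ unfairness, however long it lasts, and its discount-weighted regret has the same order. By Lemma 5, the prices of a discount-weighted random round then support a doubly fair policy within $O(\sqrt{d/M})$ of optimal. Step 4 learns the best policy on these few prices.

The subroutine also handles arbitrarily many prices. For infinite $V$, we take $R^*$ to be the supremum over doubly fair pairs of Borel distributions.

**Theorem 6 (Continuous Prices).** *Let $V\subset(0,1]$ be compact and satisfy Assumption 1. OLP on a suitable grid is procedurally fair in every round. With probability at least $1-\epsilon$,*
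$$\mathrm{Reg}_T\le67\sqrt\ell\,T^{2/3},\qquad S_T\le\frac{96\sqrt\ell\,T^{2/3}}{f\sqrt{q_{\min}}}.$$

### 5.2 Regret Lower Bound

Fix $d\ge3$ and $T$. Call $(B,H)$ *attainable* if some algorithm playing in $\Pi$ satisfies
$$\Pr[\mathrm{Reg}_T\le B\text{ and }S_T\le H]\ge0.9$$
on every instance with $d$ prices, $q_{\min}\ge1/4$ and $f\ge1/4$. XQW prove the next bound in expectation. We include the standard argument only to have it in this form.

**Theorem 7 (Regret Lower Bound).** *If $d\le T^{1/3}$ and $(B,H)$ is attainable, then $B\ge\sqrt{dT}/32$. For $V=[1/2,1]$, the corresponding bound is $\Omega(T^{2/3})$.*

### 5.3 Unfairness Lower Bound under a Regret Budget

**Theorem 8 (Unfairness Lower Bound).** *There is an absolute constant $c_0>0$ such that every attainable $(B,H)$ with $B\le T/200$ satisfies:*

*(a) $H\ge c_0\sqrt T$;*

*(b) $H\ge c_0\,dT/B$, provided $\sqrt{dT}\le B\le c_0d^{1/5}T^{3/5}$.*

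For (b), we add $d-3$ low prices to Example 1 and raise Group 1's demand at one of them by $\zeta$. The proof combines three facts.

- The change raises the optimal revenue by $\Omega(\zeta)$.
- A low-regret learner offers low prices only $O(\eta T)$ times, so it cannot locate a change of size $\zeta\asymp\sqrt{d/(\eta T)}$.
- Earning the extra revenue without the changed price costs $\Omega(\eta\zeta)$ unfairness per round.

**Corollary 9 (Frontier).** *There are absolute constants $C,c'>0$ such that, for $3\le d\le c'T^{1/8}$ and $C\sqrt{dT}\le B\le T/200$,*
$$\inf\{H:(B,H)\text{ is attainable}\}=\Theta\big(\sqrt T+dT/B\big).$$
*Moreover, for each fixed $C'\ge C$ there is $c''>0$ such that the infimum at $B=C'\sqrt{dT}$ is $\Theta(\sqrt{dT})$ for all $3\le d\le c''T^{1/3}$.*

*Proof.* The upper bounds follow from Theorem 4 with $\epsilon=0.1$ and budget $B/C$. If $B\ge d\sqrt T$, Theorem 8(a) gives the lower bound. If $B<d\sqrt T$ and $d\le c'T^{1/8}$, then $B\le c_0d^{1/5}T^{3/5}$ for small $c'$, so (b) applies. It also applies to $B=C'\sqrt{dT}$ when $d\le c''T^{1/3}$ and $c''$ is small. ∎

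## 6 Discussion

**Range of the Lower Bound.** When $d\gg T^{1/8}$, we do not determine the frontier for budgets between $d^{1/5}T^{3/5}$ and $d\sqrt T$. Monotonicity of demand limits the perturbations in our construction there. We also leave open the optimal unfairness for continuous prices.

**Dependence on Other Parameters.** Our optimality claims concern $d$, $T$ and $B$ at a fixed confidence level. The numerical constants and the dependence on $f$, $q_{\min}$ and $\epsilon$ are not optimized. At $B=\sqrt{dT}$, the regret bound involves neither $f$ nor $q_{\min}$.

**More Groups.** Lemma 5 applies the intermediate value theorem to the single difference $s_1-s_2$. Extending the tradeoff to three or more groups would require a different repair argument.

## 7 Conclusion

Doubly fair pricing admits the same $\sqrt{dT}$ regret as unconstrained pricing, and the unfairness needed to attain it is also of order $\sqrt{dT}$. Over long horizons, multiplying the regret budget by a factor divides the necessary unfairness by that factor, until the unfairness reaches $\sqrt T$.

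## Appendix A: Proof Details

### A.1 Proof of Lemma 5

The claim is clear if $S(\pi)=0$. Otherwise assume by symmetry that $s_1>s_2$, and write $m=m(\pi)$ and $\underline v=\min W$. Then $\underline v<m<\bar v$, since otherwise both distributions would be the same point mass. For $y\in[\underline v,\bar v]$, let $\beta_y$ be the distribution on $\{\underline v,\bar v\}$ with mean $y$.

**Step 1: spread Group 1's prices.** For $\rho$ on $W$ with mean $m$, put
$$D(\rho)=\mathbb E_\rho[(\bar v-v)F_1(v)]=a_1(\rho)\big(\bar v-s_1(\rho)\big).$$
By monotonicity, $D(\rho)\le F_1(\underline v)(\bar v-m)=D(\beta_m)$. Hence $\rho_\theta=(1-\theta)\pi^1+\theta\beta_m$ has mean $m$ and satisfies $D(\rho_\theta)\ge D(\pi^1)$.

Let $\theta\in[0,1]$ be the first value with $s_1(\rho_\theta)=s_2$, or $\theta=1$ if there is none. Then $s'=s_1(\rho_\theta)$ lies in $[s_2,m]$, and
$$r_1(\rho_\theta)=\frac{D(\rho_\theta)\,s'}{\bar v-s'}\ge\frac{a_1(\bar v-s_1)\,s_2}{\bar v-s_2}=r_1-a_1\bar v\,\frac{s_1-s_2}{\bar v-s_2}\ge r_1-\frac{S(\pi)}{z(\pi)}.$$
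Thus $\pi'=(\rho_\theta,\pi^2)\in\Pi$ has $R(\pi')\ge R(\pi)-S(\pi)/z(\pi)$. If $s'=s_2$, we are done.

**Step 2: remove the remaining unfairness at no cost.** Otherwise $\pi'=(\beta_m,\pi^2)$ and $s'>s_2$. Let $\delta_v$ be the point mass at $v$. Since $\beta_y$ is affine in $y$,
$$\pi'=\sum_v\pi^2(v)\,(\beta_v,\delta_v).$$
Revenue is linear, so some $\pi''=(\beta_v,\delta_v)\in\Pi$ with $v\in W$ has $R(\pi'')\ge R(\pi')$.

By (1), $s_1(\beta_v)\le v=s_2(\delta_v)$. The difference of accepted prices is therefore positive at $\pi'$ and non-positive at $\pi''$, and it vanishes somewhere on the segment between them. That policy is doubly fair, is supported on $W$, and has revenue at least $R(\pi')$. ∎

### A.2 Proof of Theorem 4

We first analyze $T$ rounds of $\mathrm{OLP}(W,M,\gamma)$. The cumulative bounds below have non-negative summands, so they also hold if the run is stopped early.

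Call a policy $\pi\in\Pi$ supported on $W$ *admissible* if some $c\in\mathcal C$ satisfies $|r_g-ca_g|\le\gamma$ for both groups. Let $R^\gamma(W)$ be the largest admissible revenue. Since $\gamma\ge1/T$, we have $R^\gamma(W)\ge R^*(W)$. For fixed $c$ this maximization is a linear program. By the vertex count of Section 4.1, it has a deterministic maximizer $\pi^\circ$ that uses at most five group–price pairs.

Using the intervals at the start of round $t$, define
$$\mathcal E_{t,g}(v)=\max_\omega|F_g^\omega(v)-F_g(v)|,\qquad X_{t,g}=\sum_v\pi_t^g(v)\big(\mathcal E_{t,g}(v)-2\Delta_g\big)_+.$$
Write $z_t=z(\pi_t)$.

**Lemma 10 (Estimation and Optimism).** *With probability at least $1-24e^{-\ell}$,*
$$\sum_tX_{t,g}\le20\Delta_gM\qquad(g=1,2),\tag{3}$$
$$R^\gamma(W)-R(\pi_t)\le\sum_gq_g(2\Delta_g+X_{t,g})\qquad\text{for all }t.\tag{4}$$

*Proof.* Give each pair $(g,v)$ an infinite i.i.d. sequence of purchase decisions, one of which is revealed at each offer. Fix a pair and drop its indices. Let $\hat F_n$ be the mean of its first $n$ decisions.

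**Validity for one pair.** Hoeffding's maximal inequality states that
$$\Pr\big[\exists n\le x:\ n|\hat F_n-F|\ge y\big]\le2e^{-2y^2/x}.$$
We apply it to the following blocks for each $j\ge0$, using $\ell\ge3$.

- For $N2^{-j-1}<n\le N2^{-j}$, we have $nw(n)\ge\Delta N2^{-(j+1)/4}$. The interval fails somewhere in this block with probability at most $2\exp(-\ell2^{(j+1)/2})\le2e^{-\ell-j-1}$.
- For $N2^j<n\le N2^{j+1}$, we have $nw(n)\ge\Delta N2^j$. The failure probability is at most $2\exp(-\ell2^j)\le2e^{-\ell-3j}$.

These probabilities sum to at most $4e^{-\ell}$.

**Proof of (4).** With probability at least $1-20e^{-\ell}$, the intervals of all pairs used by $\pi^\circ$ are valid in every round. On this event, split the mass of each such pair between the two endpoints so that their weighted mean is $F_g(v)$. This gives a feasible point of (2) with value $R^\gamma(W)$.

The chosen solution has at least this value. Its value exceeds $R(\pi_t)$ by at most $\sum_gq_g\sum_v\pi_t^g(v)\mathcal E_{t,g}(v)$, which gives (4).

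**Proof of (3).** Fix $g$. If $\Delta\ge1/2$, then $X_{t,g}=0$. So assume $\Delta<1/2$, which gives $\Delta N=\ell/\Delta\ge2\ell\ge6$.

Let $\xi_v(n)=(|\hat F_n-F|-w(n))_+$ for price $v$. Since $nw(n)^2\ge\ell$,
$$\mathbb E\,\xi_v(n)\le\int_0^\infty2e^{-2n(w(n)+y)^2}dy\le\frac{e^{-2nw(n)^2}}{2nw(n)}\le\frac{w(n)}{2\ell}e^{-2nw(n)^2}.$$
Comparison with an integral gives $\sum_{1\le n\le N}w(n)\le4\Delta N$. For $n>N$ we have $2nw(n)^2\ge\ell+\ell n/N$. Therefore
$$\sum_{n\ge1}\mathbb E\,\xi_v(n)\le\frac{2\Delta N}{\ell}e^{-2\ell}+\frac{\Delta N}{2\ell^2}e^{-\ell}\le\Delta Ne^{-\ell}.$$
By Markov's inequality, $\sum_{v,n}\xi_v(n)\le k\Delta N$ except with probability $e^{-\ell}$.

Let $Y_t=(\mathcal E_{t,g}(v_t)-2\Delta)_+$ if round $t$ offers price $v_t$ to group $g$, and $Y_t=0$ if the other group arrives. At the first offer of a pair, $Y_t\le1$. After $n\ge1$ earlier offers,
$$Y_t\le2w(n)\mathbf 1\{n\le N\}+\xi_{v_t}(n).$$
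Summing gives $\sum_tY_t\le k(1+9\Delta N)$.

Given the observed past, $Y_t\in[0,1]$ has mean $q_gX_{t,g}$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{u\le t}(q_gX_{u,g}/2-Y_u)$ is a supermartingale. Except with a further probability $e^{-\ell}$,
$$q_g\sum_tX_{t,g}\le2k(1+9\Delta N)+2\ell\le20k\Delta N=20q_g\Delta M.$$
A union bound over both groups and the event for (4) finishes the proof. ∎

**Lemma 11 (Unfairness of One Round).** *In every round,*
$$S(\pi_t)\le\frac1f\sum_g(\gamma+2\Delta_g+X_{t,g}),\tag{5}$$
$$S(\pi_t)\le\frac2f\sum_g\Big(\gamma+\frac{4\Delta_gz_t}f+X_{t,g}\Big).\tag{6}$$

*Proof.* Let $c$ be the chosen grid point and $D_g=|s_g-c|$, so that $S(\pi_t)\le D_1+D_2$. The last constraint of (2) gives
$$fD_g\le|r_g-ca_g|\le\gamma+2\Delta_g\,\mathbb E_{\pi_t^g}|v-c|+X_{t,g}.\tag{7}$$
Using $|v-c|\le1$ proves (5).

By (1),
$$\mathbb E_{\pi_t^g}|v-c|\le z_t+(\bar v-s_g)+D_g\le2z_t/f+D_g.$$
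If $\Delta_g\le f/4$ for both groups, substituting this in (7) and rearranging proves (6). Otherwise the right side of (6) is at least $2z_t/f$, while $S(\pi_t)\le z_t/f$ by (1). ∎

From now on, put $\Delta=\sqrt{k\ell/M}$. Then $\sum_gq_g\Delta_g\le\sqrt2\,\Delta$ and $\sum_g\Delta_g\le2\Delta/\sqrt{q_{\min}}$. Since $M\le T$, (3)–(5) yield
$$\sum_t\big(R^\gamma(W)-R(\pi_t)\big)_+\le32T\Delta,\qquad\sum_tS(\pi_t)\le\frac1f\Big(2\gamma T+\frac{44T\Delta}{\sqrt{q_{\min}}}\Big).\tag{8}$$

If $B=\sqrt{dT}$, then $M=T$. Since $z_t<1$, Step 2 lasts for the whole horizon, and (8) gives the sharper bounds of Theorem 4.

For general $B$, let $\Delta=\sqrt{d\ell/M}$. Then $T\Delta=B\sqrt\ell$ and $M\Delta=\sqrt\ell\,dT/B\ge1$. We treat the three stages of DBP in turn.

**Stage 1: exploration.** Work on the event of Lemma 10. By (8), the regret of Step 2 is at most $32T\Delta$. The total discount $Z=\sum_{t\le\tau}z_t$ is at most $M+1\le2M$. By (3) and (6),
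$$\sum_{t\le\tau}S(\pi_t)\le\frac4f+\frac2f\Big(\frac{8M}f+20M\Big)\sum_g\Delta_g\le116\kappa M\Delta.\tag{9}$$
By (3), (4) and $z_t\le1$,
$$\sum_{t\le\tau}z_t\big(R^*-R(\pi_t)\big)\le(2Z+20M)\sum_gq_g\Delta_g\le34M\Delta.\tag{10}$$
If $\tau=T$, the theorem follows. Otherwise $Z\ge M$.

**Stage 2: selection.** Let $W_t$ consist of $\bar v$ and the prices used by $\pi_t$. Put $\Gamma_t=R^*-R^*(W_t)\ge0$. Lemma 5 gives
$$z_t\Gamma_t\le z_t\big(R^*-R(\pi_t)\big)+S(\pi_t).$$
Summing and using (9) and (10), we get $\sum_{t\le\tau}(z_t/Z)\Gamma_t\le150\kappa\Delta$.

By Markov's inequality, each drawn round has $\Gamma_t\le450\kappa\Delta$ with probability at least $2/3$. The set $W$ contains $W_t$ for every drawn $t$. Hence $R^*-R^*(W)\le450\kappa\Delta$, except with probability $3^{-\ell}\le e^{-\ell}$.

**Stage 3: learning on $W$.** Condition on the past and apply (8) with scale $T$ and $k\le\min\{d,7\ell\}$. Step 4 has regret at most $32\sqrt{dT\ell}+450\kappa T\Delta$, and $\sqrt{dT\ell}\le T\Delta$. Its unfairness is at most $46\kappa\sqrt{7\ell^2T}\le122\kappa\ell\sqrt T$.

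The total regret is at most $(64+450\kappa)T\Delta\le514\kappa\sqrt\ell\,B$. Adding (9) to the unfairness of Step 4 gives the stated bound on $S_T$. The failure probability is at most $(24+1+24)e^{-\ell}<\epsilon$. ∎

### A.3 Proof of Theorem 6

Let $h=1/\lceil T^{1/3}\rceil$. Let $W$ contain the minimum and maximum of every nonempty set $V\cap[(i-1)h,ih]$, for $1\le i\le1/h$. Then $|W|\le4T^{1/3}$. Run $\mathrm{OLP}(W,T,\gamma)$ with $\gamma=3h+1/T$. By (8), it suffices to prove $R^\gamma(W)\ge R^*-3h$.

Take a doubly fair $\pi$ with mean proposed price $m$ and mean accepted price $s$. Each $v\in V$ has neighbors $v^-\le v\le v^+$ in $W$ with $v^+-v^-\le h$. By monotonicity, we can round $v$ randomly to these neighbors while preserving the expectation of $F_g$. The resulting distributions $\rho^g$, with means $m_g$, satisfy
$$a_g(\rho^g)=a_g(\pi^g),\qquad|r_g(\rho^g)-r_g(\pi^g)|\le h,\qquad|m_g-m|\le h.$$
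In particular, $|r_g(\rho^g)-s\,a_g(\rho^g)|\le h$.

If the means differ, say $m_1>m_2$, let $\underline v=\min V$. Replace $\rho^1$ by
$$\rho'=(1-\lambda)\rho^1+\lambda\delta_{\underline v},\qquad\text{where }\lambda(m_1-\underline v)=m_1-m_2\le2h.$$
The means now agree. Since $r_1(\rho^1)\le F_1(\underline v)m_1$, this step loses at most $2h$ in revenue. Since $\underline v\le s\le m\le m_1+h$,
$$|r_1(\rho')-s\,a_1(\rho')|\le(1-\lambda)h+\lambda(s-\underline v)\le3h.$$
Rounding $s$ to $\mathcal C$ shows that the final policy is admissible. Its revenue is at least $R(\pi)-3h$. ∎

### A.4 Proof of Theorem 7

All our lower bounds use the following standard facts (Lattimore and Szepesvári, 2020, Chapters 14–15). Let $P,P'$ be the laws of an algorithm's transcript under demands $F,F'$, with the same prices and proportions. For every event $A$,
$$P'(A)\ge P(A)-\sqrt{\mathrm{KL}(P,P')/2},\qquad\mathrm{KL}(P,P')\le\sum_{g,v}q_g\,\mathbb E_P\Big[\sum_t\pi_t^g(v)\Big]\frac{(F_g(v)-F'_g(v))^2}{F'_g(v)(1-F'_g(v))}.\tag{11}$$
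We call $\{\mathrm{Reg}_T\le B,\ S_T\le H\}$ the *success event* of an instance. It intersects every event of probability greater than $0.1$.

Take $q_1=q_2=1/2$, prices $v_i=\frac12+\frac i{2d}$ for $1\le i\le d$, and base demand $F_1(v)=F_2(v)=1/(4v)$. Instance $j$ raises both demands at $v_j$ by $\zeta=\sqrt{d/T}/8\le1/(8d)$. Demand stays monotone and within $[1/4,1/2]$.

Let $Q_j=\frac12\sum_{t,g}\pi_t^g(v_j)$. Under the base instance, some $j$ has $\mathbb EQ_j\le T/d$, so $Q_j\le T/2$ with probability at least $1/3$. By (11), the divergence to instance $j$ is at most $1/12$, and this event has probability above $0.1$ there. On this event, the regret is
$$\zeta v_j(T-Q_j)\ge\sqrt{dT}/32.$$

For $V=[1/2,1]$, take $d=\lfloor T^{1/3}\rfloor$ and give each price the demand of the smallest $v_i$ at or above it. The same argument applies, with $Q_j$ counting all prices assigned to $v_j$. ∎

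### A.5 Proof of Theorem 8(a)

We use Example 1 of XQW. It has $q_1=0.3$ and prices $(0.625,0.7,1)$, with $F_1=(0.6,0.5,0.5)$ and $F_2=(0.8,0.8,0.5)$. Add $d-3$ prices below $0.625$, with the same acceptance rates as $0.625$.

Every common fixed price earns at most $1/2$. The policy $\pi^1=(\frac{20}{29},0,\frac9{29})$, $\pi^2=(0,\frac{25}{29},\frac4{29})$ is doubly fair and earns $74/145>1/2+1/100$.

**Low regret forces random prices.** Given $\pi\in\Pi$, draw independent prices $y_g\sim\pi^g$ and put $y=\min\{y_1,y_2\}$. Monotonicity gives $y_gF_g(y_g)\le yF_g(y)+|y_1-y_2|$. Since the two means agree,
$$R(\pi)\le\tfrac12+\sqrt{\mathrm{Var}(\pi^1)+\mathrm{Var}(\pi^2)}.$$
On the success event, $B\le T/200$ and Cauchy–Schwarz then give $\sum_{t,g}\mathrm{Var}(\pi_t^g)\ge T/40000$. So for some fixed $g$, the event
$$A=\Big\{\sum_tS(\pi_t)\le H,\ \ \sum_t\mathrm{Var}(\pi_t^g)\ge T/80000\Big\}$$
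has probability at least $0.45$. In the definition of $A$, $S$ always refers to the base instance.

**Random prices are sensitive to demand.** Replace $F_g$ by $F_g'(v)=(1-\zeta v)F_g(v)$, where $\zeta=1/(5\sqrt T)$. This function is non-increasing with values in $[0.4,0.8]$. By (11), the divergence is at most $4\zeta^2T=0.16$, so $P'(A)>0.1$.

Let $\nu(v)=\pi^g(v)F_g(v)/a_g$, and note that $\nu(v)\ge\pi^g(v)/2$. The new mean accepted price is $s_g'=(s_g-\zeta\mathbb E_\nu v^2)/(1-\zeta s_g)$. Writing $S'$ for unfairness under the new demand,
$$S(\pi)+S'(\pi)\ge s_g-s_g'=\frac{\zeta\,\mathrm{Var}(\nu)}{1-\zeta s_g}\ge\frac\zeta2\mathrm{Var}(\pi^g).$$
Sum this over a transcript that lies in both $A$ and the success event of the new instance. We get $2H\ge\zeta T/160000$, which proves (a). ∎

### A.6 Proof of Theorem 8(b)

Put $n=d-3$. If $n<81920$, then $dT/B\le\sqrt{dT}=O(\sqrt T)$, and (b) follows from (a). So assume $n\ge81920$, and set
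$$\zeta=\frac{256B}T,\qquad\eta=\frac{c_1nT}{B^2},\qquad c_1=\frac1{1000\cdot2^{16}},\qquad p=1-\eta.$$
For small enough $c_0$, the hypotheses on $B$ imply
$$\eta\le\frac18,\qquad\zeta\le\frac{\eta^2}{2n},\qquad B\le\eta T.\tag{12}$$
Indeed, the first follows from $B^2\ge dT$. The second is equivalent to $B^5\le c_1^2nT^3/512$. The third follows from $\zeta\le\eta$.

**The instances.** Let $q_1=q_2=1/2$. The prices are $p$, $b=1-\eta/2$, $1$, and the *low prices* $u_j=\frac12+\frac j{4n}$ for $1\le j\le n$. Instance $0$ has
$$F_1(v)=\frac p2\cdot\frac{1+\eta p-v}{1-pv}=\frac12-\frac{\eta(1-p^2)}{2(1-pv)},\qquad F_2(v)=\begin{cases}1/2,&v\le p,\\p/2,&v>p.\end{cases}$$
On the top three prices, this is Example 1. Instance $j$ raises $F_1(u_j)$ by $\zeta$.

On $[1/2,1]$ we have $-\frac{d}{dv}F_1(v)=\frac{\eta^2p(1+p)}{2(1-pv)^2}\ge2\eta^2$. By (12), the raised value is at most $F_1(u_j-\frac1{4n})$. All instances therefore have monotone demand with values in $[p^2/2,1/2]\subset[3/8,1/2]$.

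Below, $R_j$, $R_j^*$, $S_j$ and $P_j$ refer to instance $j$. Let $R_\circ=p(1+p)/4$, the revenue of charging everyone $1$.

**Lemma 12 (Base Instance).** *Every $\pi\in\Pi$ satisfies $R_0(\pi)\le R_\circ+S_0(\pi)/\eta$. In particular, $R_0^*=R_\circ$.*

*Proof.* Averaging $(1-pv)F_1(v)=\frac p2(1+\eta p-v)$ over $\pi^1$ gives
$$r_1(1/s_1-p)=\tfrac p2(1+\eta p-m).\tag{13}$$
Put $\theta=\sum_{v>p}\pi^2(v)(1-v)\ge0$. From the definition of $F_2$,
$$r_2\le\tfrac p2(1-\theta),\qquad1-m=2r_2(1/s_2-1)+\eta\theta.$$
Consequently,
$$1+\eta p-m\le p(1/s_2-p)+\eta\theta.\tag{14}$$
Combine (13) and (14), and use $1/s_1-p\ge\eta$ and $s_1,s_2\ge1/2$:
$$r_1\le\frac{p^2}2\cdot\frac{1/s_2-p}{1/s_1-p}+\frac{p\theta}2\le\frac{p^2}2+\frac{2S_0(\pi)}\eta+\frac{p\theta}2.$$
Adding the bound on $r_2$ cancels $\theta$. Dividing by two proves the lemma. ∎

**Lemma 13 (Perturbed Instances).** *For each $j\ge1$, $R_j^*\ge R_\circ+\zeta/64$.*

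*Proof.* Work in instance $j$. For $x\in[0,\eta/2]$, let $\pi^1$ on $\{u_j,b\}$ and $\pi^2$ on $\{p,1\}$ both have mean $m=b-x$. At $x=0$ we have $s_1=m\ge s_2$. At $x=\eta/2$ we have $s_2=m\ge s_1$. By continuity, we can fix $x$ with $s_1=s_2=s$.

A distribution on two prices $y<y'$ with mean $m$ satisfies
$$m-s_g=\frac{(m-y)(y'-m)}{y'-y}\cdot\frac{F_g(y)-F_g(y')}{a_g}.$$
Applying this to Group 2 and then to Group 1 gives
$$\frac{\eta^2}4-x^2\le m-s\le x\,\frac{1-p^2}{p^2}\le3\eta x.$$
Since $x^2\le\eta x/2$, it follows that $x\ge\eta/14$.

Because $\pi^2$ is supported on $\{p,1\}$, we have $r_2=p/2$ and $\theta=0$, and (14) is an equality. Let $\lambda=\pi^1(u_j)=x/(b-u_j)$. In instance $j$, identity (13) acquires one extra term and becomes
$$r_1(1/s-p)=\frac{p^2}2(1/s-p)+\lambda\zeta(1-pu_j).$$
Here $\lambda(1-pu_j)\ge x\ge\eta/14$. Also $s\ge p$, so $1/s-p\le2\eta/p\le16\eta/7$. Hence $r_1\ge p^2/2+\zeta/32$, and this doubly fair policy earns at least $R_\circ+\zeta/64$. ∎

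**Regret in instance $j$.** Passing from instance $0$ to instance $j$ raises $R(\pi)$ by at most $\frac12\zeta\pi^1(u_j)$. It changes $s_1$ by $\zeta\pi^1(u_j)(u_j-s_1)$ divided by the new acceptance rate, which is at most $\frac43\zeta\pi^1(u_j)$ in absolute value. Lemmas 12 and 13 therefore give, for all $\pi\in\Pi$,
$$R_j^*-R_j(\pi)\ge\frac\zeta{64}-\frac{S_j(\pi)+2\zeta\pi^1(u_j)}\eta.\tag{15}$$

**Some low price is rarely offered.** Let $Q_j=\sum_t\pi_t^1(u_j)$. All demands are at most $1/2$ and all low prices are at most $3/4$, so
$$R_0(\pi)\le\frac12-\frac1{16}\sum_j\pi^1(u_j).$$
Also $R_\circ\ge\frac12-\eta$. On the success event $G$ of instance $0$, we thus have
$$\sum_jQ_j\le16(B+\eta T)\le32\eta T.$$
Choose $j$ with $\mathbb E_0[Q_j\mathbf 1_G]\le32\eta T/n$, and put $K=320\eta T/n$. Markov's inequality gives $P_0(Q_j\le K)\ge0.8$.

**The change at that price is missed.** Modify the algorithm as follows. If its next policy would make the running sum of $\pi_t^1(u_j)$ exceed $K$, it raises a flag and charges $1$ from that round on. In either instance, the probability that no flag is raised equals the original probability of $\{Q_j\le K\}$.

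For the modified algorithm, (11) bounds the divergence between instances $0$ and $j$ by
$$\frac K2\cdot5\zeta^2=\frac{800\,\eta T\zeta^2}n=0.8.$$
Hence the original algorithm has $P_j(Q_j\le K)\ge0.8-\sqrt{0.4}>0.1$.

Some transcript therefore lies in the success event of instance $j$ and has $Q_j\le K$. Summing (15) over that transcript gives
$$B\ge\zeta T\Big(\frac1{64}-\frac{640}n\Big)-\frac H\eta\ge\frac{\zeta T}{128}-\frac H\eta=2B-\frac H\eta.$$
We conclude that $H\ge\eta B=c_1(d-3)T/B$. ∎
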